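\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Inverse Theorems for Kernel Operators from Moment Bounds:\\
Sharp Range, Dimension, and the Planar Exponent $3/K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
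\maketitle

\begin{abstract}
\noindent
We determine when the rate of approximation by multivariate positive operators, such as Kantorovich--kernel neural operators, forces smoothness if only moment bounds are known. Suppose the drift is of the order of the variance and the second moment matrices have condition number at most $K$. We prove that the inverse theorem of order $s\in(0,2)$ holds for all such operators exactly when $s<\beta_d(K)$, the optimal regularity exponent of nondivergence elliptic equations with measurable coefficients. In the plane we show that $\beta_2(K)=1+3/K-24/K^2+O(K^{-5/2})$. This improves the gradient estimates of Morrey and of Baernstein and Kovalev to the sharp asymptotic order. If the limiting covariance is continuous, the inverse theorem holds for every $s<2$ in every dimension.
\end{abstract}

\section{Introduction}

Direct theorems for positive linear operators need only a few moments of the kernel. Inverse theorems usually need much more. Those of Berens and Lorentz \cite{BL} and Ditzian \cite{Di} for Bernstein polynomials use estimates for derivatives of the approximants. The converse results for sampling and Kantorovich-type operators in \cite{CV,Ko} also use the structure of the operators. In one variable, convexity arguments give inverse theorems for general classes of positive operators; see \cite{DV}.

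Recently He \cite{He} introduced the Kantorovich--kernel neural operators (KKNO), a multivariate class defined by moment conditions in the tradition of \cite{CHH}, and proposed an inverse theorem for the whole class. Theorem 8.1 of \cite{He} states that the rate $n^{-\alpha}$, $0<\alpha\le1$, implies $f\in C^{1,\alpha}$, with a bound that depends on the kernels only through bounds on their moments. This cannot hold as stated: $\min(|x_1|^\alpha,1)$ is approximated at that rate, by the direct theorem of the same paper. The underlying question remains. \emph{How much smoothness does a rate of approximation imply when nothing but moment bounds is known?}

We answer this question for operators whose drift is of the order of their variance $\sigma_n^2$. Let $K$ bound the condition number of the second moment matrices. Let $\beta_d(K)\in(0,2]$ be the optimal interior regularity exponent for equations $\tr(B(x)D^2u)=0$ with $I\le B(x)\le KI$. Precise definitions are in Section 2.

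\begin{theorem}[Sharp range of the inverse theorem]\label{thm:A}
Let $d\ge1$, $K\ge1$ and $0<s<2$. The equivalence
\[
\cL_nf-f=O(\sigma_n^s)\ \text{locally uniformly in }\Omega
\quad\Longleftrightarrow\quad f\in\Lambda^s_\loc(\Omega)
\]
holds for every open $\Omega\subset\R^d$, every $K$-admissible sequence $(\cL_n)$ on $\Omega$ and every $f\in C_b(\R^d)$ if and only if $s<\beta_d(K)$.
\end{theorem}

\begin{theorem}[The planar exponent]\label{thm:B}
For $K>1$ let $\alpha_-(K)$ and $\alpha_+(K)$ be the unique roots in $(0,1)$ of
\begin{gather}
\frac{\alpha(3+6\alpha-\alpha^2)}{(1-\alpha)^2(3+\alpha)^2}=\frac{K}{(K-1)^2},\label{eq:minus}\\
\arctan\frac1{\sqrt K}+\frac{(1-\alpha)\sqrt K}{\sqrt{(1+K\alpha)(K+\alpha)}}\arctan\sqrt{\frac{K+\alpha}{1+K\alpha}}=\frac\pi4,\label{eq:plus}
\end{gather}
respectively. Then $1+\alpha_-(K)\le\beta_2(K)\le1+\alpha_+(K)$, and
\[
\beta_2(K)=1+\frac3K-\frac{24}{K^2}+O(K^{-5/2})\qquad(K\to\infty).
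\]
\end{theorem}

These results have three consequences. First, the answer depends on the dimension. The orders for which the inverse theorem holds for every $K$ are $0<s<2$ on the line and $0<s\le1$ in the plane. By examples of Safonov \cite{Sa}, there is no such order when $d\ge3$.

Second, for a continuous nondegenerate limiting covariance the inverse theorem holds for all $s<2$. This gives a correct form of the statement in \cite{He}.

Third, Theorem \ref{thm:B} bears on a classical problem in elliptic equations. By Morrey's theorem \cite{Mo}, gradients of planar solutions are H\"older continuous with exponent $1/K$. Baernstein and Kovalev \cite{BK} raised this to
\[
\alpha_{BK}=\frac{\sqrt{33K^2+30K+1}-3K-1}{2K(K+1)}\sim\frac{1.372\ldots}{K},
\]
constructed examples, and conjectured the best exponent. Hou and Zhu \cite{HoZ} improved the lower bound by optimizing the same method. To our knowledge the leading constant of the best exponent was unknown. Theorem \ref{thm:B} gives the first two terms. Its new part is the lower bound. The upper bound comes from a homogeneous solution of the kind studied in \cite{BK,Le}. We do not determine $\beta_2(K)$ exactly for a fixed $K>1$.

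The closest earlier results for general multivariate kernels are the discrete Krylov--Safonov estimates of Kuo and Trudinger \cite{KT} and of Arroyo, Blanc and Parviainen \cite{ABP}. They treat one step size $h$ and an error of order $h^2$, and give a small H\"older exponent at distances larger than $h$. Our error $h^s$ corresponds to an unbounded right-hand side $h^{s-2}$, and the conclusion must hold at all distances. We use the half-relaxed limits of \cite{BS} and a blow-up argument in the manner of \cite{Si}. The lower bound in Theorem \ref{thm:B} rests on a sharp weighted Hessian inequality. Weighted estimates of this kind go back to Cordes \cite{Co}, and Huang and Zhu \cite{HuZ} recently used one for autonomous Beltrami equations.

Section 2 defines the operators and the exponent, and Section 3 contains the direct theorem. Section 4 passes from the operators to elliptic inequalities. Sections 5 and 6 complete the proof of Theorem \ref{thm:A}, and Section 7 proves Theorem \ref{thm:B}. The last section interprets and compares the results.

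\section{Kernel Operators with Bounded Anisotropy}

We write a positive normalized kernel operator as
\[
\cL_nf(x)=\Ex f(x+X_{n,x}),\qquad \sigma_n(x)^2=\Ex|X_{n,x}|^2=\cL_n(|\cdot-x|^2)(x),
\]
where $X_{n,x}$ is a random vector in $\R^d$. Its law may be discrete or continuous, and no regularity in $x$ is assumed. Let $\cB_K$ be the closed convex cone of positive semidefinite matrices with $\lambda_{\max}\le K\lambda_{\min}$.

\begin{definition}\label{def:adm}
The sequence $(\cL_n)$ is \emph{$K$-admissible} on an open set $\Omega$ if there is $A\ge1$ such that, for all $x\in\Omega$ and $n\ge1$,
\begin{align}
&\text{Drift:}&&|\Ex X_{n,x}|\le A\sigma_n(x)^2,\tag{M1}\\
&\text{Anisotropy:}&&\Ex X_{n,x}X_{n,x}^\top\in\cB_K,\tag{M2}\\
&\text{Third moment:}&&\Ex|X_{n,x}|^3\le A\sigma_n(x)^3,\tag{M3}\\
&\text{Scales:}&&\sigma_1(x)\ge1/A,\quad\sigma_{n+1}(x)\ge\sigma_n(x)/A,\quad\lim_n\sigma_n(x)=0.\tag{M4}
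\end{align}
\end{definition}

\begin{example}\label{ex:kkno}
A KKNO has the form $\cL_nf(x)=\int f(x-u/n)K_n(x,u)\,du$. Suppose that $K_n(x,\cdot)$ has first moment $O(1/n)$, bounded third absolute moment, and a uniformly positive definite second moment matrix. Then $(\cL_n)$ is $K$-admissible for some $K$, with $\sigma_n\asymp1/n$. This is the scaling of the Gaussian kernels of \cite{He} and of their drifted versions. Bernstein operators on a simplex are admissible on relatively compact subsets of its interior, with $\sigma_n\asymp n^{-1/2}$. Uncentered means, whose drift is of order $\sigma_n$, are not covered.
\end{example}

Smoothness is measured by local affine approximation. Put
\[
E(f;x,r)=\min_{\ell\text{ affine}}\ \sup_{B_r(x)}|f-\ell|.
\]
For $0<s<2$, we write $f\in\Lambda^s_\loc(\Omega)$ if $E(f;x,r)=O(r^s)$ as $r\to0$, uniformly for $x$ in compact subsets of $\Omega$. This is the standard description of $C^{0,s}_\loc$ for $s<1$, of the local Zygmund class for $s=1$, and of $C^{1,s-1}_\loc$ for $s>1$.

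Let $\cM^+(H)$ and $\cM^-(H)$ be the maximum and minimum of $\tr(BH)$ over $I\le B\le KI$. A \emph{subsolution} satisfies $\cM^+(D^2u)\ge0$ and a \emph{supersolution} satisfies $\cM^-(D^2u)\le0$, in the viscosity sense. The class $\cS_K(\Omega)$ consists of the continuous functions that are both. Write $Q_r(x)=x+[-r,r]^d$, and omit the centers of balls and cubes when they are $0$. We use four published facts.

\begin{itemize}
\item[(P1)] There is $c=c(d,K)\in(0,\frac12)$ with the following property. If a lower semicontinuous supersolution $w:(-\frac32,\frac32)^d\to[0,1]$ equals $1$ on an open subset of $Q_1$ of measure at least $|Q_1|/2$, then $w\ge2c$ on $Q_1$. This follows from the weak Harnack inequality \cite[Theorem 4.8]{CC}, applied to inf-convolutions of $w$.
\item[(P2)] Bounded subsets of $\cS_K(B_1)$ satisfy a uniform interior H\"older estimate (Krylov--Safonov), and $\cS_K$ is closed under locally uniform limits \cite[Propositions 4.10 and 2.9]{CC}.
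\item[(P3)] On relatively compact subdomains, the sup-convolutions of a continuous subsolution are semiconvex subsolutions that converge to it uniformly from above. The symmetric statement holds for supersolutions \cite[Theorem 5.1]{CC}.
\item[(P4)] If $u\in W^{2,d}_\loc$ and $\cM^-(D^2u)\le0\le\cM^+(D^2u)$ a.e., then $u\in\cS_K$ \cite{Li}.
\end{itemize}

For $0<r<1$ let $D(r)=\sup\{E(u;0,r):u\in\cS_K(B_1),\ |u|\le1\}$. The class $\cS_K$ is invariant under translations, dilations, scalar multiplication and addition of affine functions. Hence
\begin{equation}\label{eq:D}
E(u;x,r\rho)\le D(r)E(u;x,\rho)\qquad\text{for bounded }u\in\cS_K(B_\rho(x)),
\end{equation}
and the nondecreasing function $D$ is submultiplicative.

\begin{definition}
For $d\ge2$ the \emph{critical exponent} is
\begin{equation}\label{eq:beta}
\beta_d(K)=\lim_{r\to0}\frac{\log D(r)}{\log r}=\sup_{0<r<1}\frac{\log D(r)}{\log r}.
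\end{equation}
For $d=1$ the elements of $\cS_K(B_1)$ are affine, so $D=0$, and we set $\beta_1(K)=2$.
\end{definition}

The equality in \eqref{eq:beta} is Fekete's lemma. We have $\beta_d(K)>0$ by (P2), and the solution $x_1x_2$ shows that $\beta_d(K)\le2$. Thus $\beta_d(K)$ is the supremum of those $s<2$ for which $\cS_K$ has an interior $\Lambda^s$ estimate.

\section{Quantitative Convergence}

The direct theorem is routine, but the estimates behind it are needed again later. Let $\ell_{x,r}$ be a best affine approximant of $f$ on $B_r(x)$. Comparison on $B_r(x)$ gives
\begin{equation}\label{eq:tel}
|\ell_{x,r}(x)-\ell_{x,2r}(x)|+r|\nabla\ell_{x,r}-\nabla\ell_{x,2r}|\le2E(f;x,2r).
\end{equation}

\begin{lemma}\label{lem:aff}
Let $f\in C_b(\R^d)$, $0<s<2$ and $0<r\le1$. Suppose $E(f;x,2^jr)\le e\,2^{js}$ for some number $e$ and all $j\ge0$. Then
\[
|(f-\ell_{x,r})(x+z)|\le Ce\,(1+|z|^2/r^2),\qquad
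r^2|\nabla\ell_{x,r}|\le Cr^2\|f\|_\infty+Ce\,\vartheta(r),
\]
where $C=C(s)$, and $\vartheta(r)=r\sum_{1\le2^j\le2/r}2^{j(s-1)}$ is bounded and tends to $0$ with $r$.
\end{lemma}

\begin{proof}
For $|z|<2^Jr$, summing \eqref{eq:tel} bounds the first expression by $Ce\sum_{j=0}^J2^{js}2^{J-j}\le Ce\,4^J$. For the second, sum \eqref{eq:tel} up to the index $J$ with $1\le2^Jr<2$, and use $|\nabla\ell_{x,2^Jr}|\le2\|f\|_\infty$.
\end{proof}

\begin{theorem}[Direct theorem]\label{thm:direct}
If $(\cL_n)$ is $K$-admissible on $\Omega$, $0<s<2$ and $f\in C_b(\R^d)\cap\Lambda^s_\loc(\Omega)$, then $\cL_nf-f=O(\sigma_n^s)$ locally uniformly in $\Omega$.
\end{theorem}

\begin{proof}
Since $f$ is bounded, $E(f;x,\rho)\le C\rho^s$ for $x$ in a compact set and all $\rho>0$. We may assume $r=\sigma_n(x)\le1$ and apply Lemma \ref{lem:aff} with $e=Cr^s$. The error of $\cL_n$ at $x$ on $f-\ell_{x,r}$ is $O(r^s)$. By (M1), the error on $\ell_{x,r}$ is at most $Ar^2|\nabla\ell_{x,r}|=O(r^s)$.
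\end{proof}

\section{PDE Limit and a First H\"older Estimate}

We now extract from a rate of approximation the only information that will be used. Call a random vector $X$ a \emph{step of size $h$} if
\[
h^2/A^2\le\Ex|X|^2\le h^2,\qquad\Ex|X|^3\le Ah^3,\qquad\Ex XX^\top\in\cB_K.
\]
Suppose $|\cL_nf-f|\le M\sigma_n^s$ on an open set $G\subset\Omega$. Taking the first $n$ with $\sigma_n(x)<h$ gives the following property.

\begin{quote}
$\mathrm H(G,s)$: there is $M$ such that, for all $x\in G$ and $0<h\le1/A$, some step $X$ of size $h$ satisfies $|\Ex X|\le Ah^2$ and $|\Ex f(x+X)-f(x)|\le Mh^s$.
\end{quote}

Call a continuous function $w$ on $\R^d$ a \emph{$(\delta,\varepsilon)$-supersolution in $G$} if for each $y\in G$ some step $Y$ of size $\delta$ satisfies
\[
|\Ex Y|\le\varepsilon\delta^2,\qquad\Ex w(y+Y)\le w(y)+\varepsilon\delta^2.
\]

\begin{lemma}[PDE limit]\label{lem:limit}
Let $w_k$ be $(\delta_k,\varepsilon_k)$-supersolutions in $G$, with $\delta_k,\varepsilon_k\to0$ and $|w_k(y)|\le C(1+|y|^2)$ on $\R^d$. Then $w(y)=\liminf_{k\to\infty,\,y'\to y}w_k(y')$ is a lower semicontinuous supersolution in $G$.
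\end{lemma}

\begin{proof}
Let $P$ be a quadratic polynomial such that $w-P$ has a strict minimum over $\overline B_\rho(y_0)\subset G$ at $y_0$. Along a subsequence, minimum points $y_k$ of $w_k-P$ over this ball converge to $y_0$. For large $k$ and all $z\in\R^d$,
\[
w_k(y_k+z)-w_k(y_k)\ge P(y_k+z)-P(y_k)-C'|z|^3.
\]
This follows from minimality if $|z|\le\rho/2$, and from the growth bound otherwise. Substitute the step $Y_k$ belonging to $y_k$ and take expectations. With $B_k=\delta_k^{-2}\Ex Y_kY_k^\top$ we get $\tr(B_kD^2P)\le C''(\varepsilon_k+\delta_k)$. Since $A^{-2}\le\tr B_k\le1$, the $B_k$ have a nonzero limit point in $\cB_K$. A positive multiple of it lies between $I$ and $KI$, so $\cM^-(D^2P)\le0$.
\end{proof}

\begin{lemma}\label{lem:growth}
Divide $Q_1$ into $R^d$ equal cubes. There is $\varepsilon=\varepsilon(d,K,A,R)>0$ with the following property. If $\delta\le\varepsilon$ and $w:\R^d\to[0,1]$ is a $(\delta,\varepsilon)$-supersolution in $(-\frac32,\frac32)^d$ that equals $1$ on at least half of the cubes, then $w\ge c$ on $Q_1$. Here $c$ is the constant of (P1), which does not depend on $R$.
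\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $\varepsilon\to0$, and we may assume they equal $1$ on the same cubes. Their lower limit is a supersolution by Lemma \ref{lem:limit}. It equals $1$ inside those cubes and is at most $c$ at some point of $Q_1$. This contradicts (P1).
\end{proof}

The function $f$ is only assumed continuous. To get started we need a recursion for its oscillation whose coefficients add up to exactly one.

\begin{proposition}\label{prop:holder}
If $f\in C_b(\R^d)$ satisfies $\mathrm H(G,s)$ with $0<s<2$, then $f\in C^{0,\gamma}_\loc(G)$ for some $\gamma>0$.
\end{proposition}

\begin{proof}
Assume $|f|\le1$, and let $o(x,r)$ be the oscillation of $f$ on $Q_r(x)$. Fix an integer $R$ with $R^c>2$. The expression
\[
q=1-(1-c)2^\gamma-c(2/R)^\gamma
\]
vanishes at $\gamma=0$ and has derivative $c\log R-\log2>0$ there. Fix $\gamma\in(0,s/3]$ with $q>0$.

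\emph{Step 1.} We claim that there are $r_0\in(0,\frac14)$ and $C_1$ such that, if $r\le r_0$ and $Q_{2r}(x)\subset G$, then
\begin{equation}\label{eq:rec}
o(x,r)\le(1-c)\,o(x,2r)+c\,\omega+2C_1r^{s/3},\qquad\omega=\max_{x'\in Q_r(x)}o(x',r/R).
\end{equation}
Let $f_+$ and $f_-$ be the maximum and minimum of $f$ on $Q_{2r}(x)$. Divide $Q_r(x)$ into $R^d$ equal cubes, and let $\lambda$ be a median of the maxima of $f$ over them. Then $f\le\lambda$ on at least half of the cubes, and $f\ge\lambda-\omega$ on at least half of them. Put $\delta=r^{s/3}$, $C_1=(M+16A)/\varepsilon$ with $\varepsilon$ from Lemma \ref{lem:growth}, and $t=f_+-\lambda$.

Suppose $t>C_1\delta$. Let $v(y)=(f_+-f(x+ry))/t$ and $w=\min(v^+,1)$. For $y\in(-\frac32,\frac32)^d$ take the step $X$ of size $r\delta$ given by $\mathrm H(G,s)$ at $x+ry$. Then $Y=X/r$ is a step of size $\delta$ with $|\Ex Y|\le Ar\delta^2$. If $w(y)=1$, then $\Ex w(y+Y)\le w(y)$. Otherwise $w(y)=v(y)$. Since $v\ge0$ on $Q_2$ and $v\ge-2/t$ everywhere, we have $w(y+Y)\le v(y+Y)+(2/t)\mathbf 1_{\{|Y|\ge1/2\}}$. Therefore
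\[
\Ex w(y+Y)-w(y)\le\frac{M(r\delta)^s+16A\delta^3}{t}\le\frac{(M+16A)\delta^3}{t}\le\varepsilon\delta^2.
\]
For small $r_0$, Lemma \ref{lem:growth} gives $w\ge c$ on $Q_1$. Hence
\[
\max_{Q_r(x)}f\le f_+-c(f_+-\lambda)+C_1\delta,
\]
and this inequality is trivial when $t\le C_1\delta$. The same argument for $-f$ gives $\min_{Q_r(x)}f\ge f_-+c(\lambda-\omega-f_-)-C_1\delta$. Subtracting proves \eqref{eq:rec}.

\emph{Step 2.} Fix $Q_\rho(x_0)\subset G$ with $\rho\le1$, and put $a(x)=\rho-|x-x_0|_\infty$. Choose $N>\max(2r_0^{-\gamma},2C_1/q)$, and let
\[
m=\sup\{o(x,r)-N(r/a(x))^\gamma:\ a(x)>0,\ r>0\}.
\]
It suffices to show $m\le0$. Suppose $m>0$. Where the expression exceeds $m/2$ we have $r\le r_0a(x)$, and $r$ is bounded below because $f$ is uniformly continuous on $Q_\rho(x_0)$. So the supremum is attained at some $(x,r)$, and \eqref{eq:rec} applies there. Since $a(x')\ge a(x)/2$ on $Q_r(x)$, we obtain, with $T=N(r/a(x))^\gamma$,
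\[
m+T\le(1-c)(m+2^\gamma T)+c\big(m+(2/R)^\gamma T\big)+2C_1r^{s/3}.
\]
Thus $qNr^\gamma\le qT\le2C_1r^{s/3}\le2C_1r^\gamma$, contrary to the choice of $N$.
\end{proof}

\section{Inverse Theorem}

Any H\"older exponent supplies compactness. A blow-up then raises the exponent to the rate of approximation.

\begin{proposition}\label{prop:global}
Let $0<s<\beta_d(K)$. If $g$ is bounded and H\"older continuous on $\R^d$ and satisfies $\mathrm H(\R^d,s)$, then $E(g;x,r)\le Cr^s$ for all $x$ and $r$.
\end{proposition}

\begin{proof}
Let $\gamma<\min(s,1)$ be a H\"older exponent of $g$. For $\eta>0$ the number
\[
N(\eta)=\sup_{x,r}\frac{E(g;x,r)}{r^s+\eta r^\gamma}
\]
is finite. We must show that it stays bounded as $\eta\to0$. Suppose $N_k=N(\eta_k)\to\infty$, and choose $x_k,r_k$ with
\[
e_k:=E(g;x_k,r_k)\ge\tfrac12N_k(r_k^s+\eta_kr_k^\gamma).
\]
Then $r_k\to0$, because $g$ is bounded. Let $\ell_k$ be a best affine approximant of $g$ on $B_{r_k}(x_k)$, and put $w_k(y)=(g-\ell_k)(x_k+r_ky)/e_k$. Then
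\begin{equation}\label{eq:wk}
E(w_k;0,1)=1,\qquad E(w_k;y,\rho)\le2\max(\rho^s,\rho^\gamma)\quad(y\in\R^d,\ \rho>0).
\end{equation}
Lemma \ref{lem:aff} gives $|w_k(y)|\le C(1+|y|^2)$ and $r_k^2|\nabla\ell_k|/e_k\to0$. By \eqref{eq:tel}, for bounded $y$ and dyadic $\rho\le1$ the best approximants of $w_k$ on $B_\rho(y)$ have slope $O(\rho^{\gamma-1})$. So the $w_k$ are locally uniformly $\gamma$-H\"older, and a subsequence converges locally uniformly to some $w$.

Put $\delta_k=N_k^{-1/2}$. Take the step $X$ of size $h=r_k\delta_k$ at $x_k+r_ky$, and let $Y=X/r_k$. Then $|\Ex Y|\le Ar_k\delta_k^2$ and
\[
|\Ex w_k(y+Y)-w_k(y)|\le\frac{Mh^s+Ah^2|\nabla\ell_k|}{e_k}\le\delta_k^2\Big(2M\delta_k^s+\frac{Ar_k^2|\nabla\ell_k|}{e_k}\Big)=o(\delta_k^2).
\]
Lemma \ref{lem:limit}, applied to $w_k$ and $-w_k$, shows that $w\in\cS_K(\R^d)$. By \eqref{eq:D} and \eqref{eq:wk}, $1=E(w;0,1)\le2D(1/\rho)\rho^s$ for all $\rho>1$. The right side tends to $0$ as $\rho\to\infty$, because $s<\beta_d(K)$. This is a contradiction.
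\end{proof}

\begin{theorem}[Inverse theorem]\label{thm:inverse}
Let $(\cL_n)$ be $K$-admissible on $\Omega$ and let $0<s<\beta_d(K)$. If $f\in C_b(\R^d)$ and $\cL_nf-f=O(\sigma_n^s)$ locally uniformly in $\Omega$, then $f\in\Lambda^s_\loc(\Omega)$.
\end{theorem}

\begin{proof}
After shrinking $\Omega$ we may assume $\mathrm H(\Omega,s)$. By Proposition \ref{prop:holder}, $f\in C^{0,\gamma}_\loc(\Omega)$ for some $\gamma\in(0,1]$. Let $\chi\in C_c^\infty(\Omega)$. At points outside $\Omega$ use the step uniformly distributed on the sphere of radius $h$. Writing $[f]=f(x+X)-f(x)$, we have
\begin{equation}\label{eq:prod}
\Ex[\chi f]=\chi(x)\Ex[f]+f(x)\Ex[\chi]+\Ex\big([\chi][f]\big).
\end{equation}
The first two terms are $O(h^s)$ and $O(h^2)$. If $[\chi]\ne0$, then $x$ or $x+X$ lies in the support of $\chi$, so $|[\chi][f]|\le C|X|^{1+\gamma}$. Hence $\chi f$ satisfies $\mathrm H(\R^d,s_1)$ with $s_1=\min(s,1+\gamma)$. Proposition \ref{prop:global} gives $f\in\Lambda^{s_1}_\loc(\Omega)$. If $s_1<s$, then $s_1>1$, so $f$ is locally Lipschitz, and we repeat the argument with $\gamma=1$.
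\end{proof}

\begin{corollary}[Continuous covariance]\label{cor:cont}
Let $(\cL_n)$ be $K$-admissible on $\Omega$ for some $K$. Suppose $\sigma_n(x)^{-2}\Ex X_{n,x}X_{n,x}^\top$ converges locally uniformly to a continuous matrix function $b(x)$. Then the equivalence in Theorem \ref{thm:A} holds for all $0<s<2$.
\end{corollary}

\begin{proof}
We first recall why $\beta_d(K')\to2$ as $K'\to1$. By (P2), a bounded sequence $u_k\in\cS_{K_k}(B_1)$ with $K_k\to1$ has a subsequence converging locally uniformly to a harmonic function. Hence $\limsup_{K'\to1}D(r)\le C_dr^2$ for each $r\le\frac12$. Now use \eqref{eq:beta} and let $r\to0$.

Choose $K'>1$ with $s<\beta_d(K')$. Given $x_0\in\Omega$, make $b(x_0)$ a multiple of $I$ by a linear change of variables. This changes $\sigma_n$ by bounded factors. After finitely many terms are discarded, the sequence is $K'$-admissible near $x_0$, with a larger $A$. Apply Theorems \ref{thm:direct} and \ref{thm:inverse}.
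\end{proof}

\begin{remark}
Take the KKNO of Example \ref{ex:kkno}, with second moments converging locally uniformly to a continuous limit, and let $0<\alpha<1$. Then the rate $n^{-\alpha}$ characterizes $C^{0,\alpha}_\loc$, and the rate $n^{-1-\alpha}$ characterizes $C^{1,\alpha}_\loc$.
\end{remark}

\section{Sharpness of the Range}

In this section $d\ge2$ and $\beta=\beta_d(K)<2$. We show that every element of $\cS_K$ has a mean value property for suitable kernels, and that one element is as rough as $\beta$ allows. Let $\cP$ be the convex set of probability measures on the unit sphere with mean zero and second moment matrix in $\cB_K$.

\begin{lemma}\label{lem:mean}
If $u$ belongs to $\cS_K$ in a neighborhood of $\overline B_h(x)$, then $\int u(x+hz)\,d\nu(z)=u(x)$ for some $\nu\in\cP$.
\end{lemma}

\begin{proof}
Assume $x=0$, $h=1$ and $u(0)=0$. It suffices to find $\nu\in\cP$ with $\int u\,d\nu\ge0$, since the same then holds for $-u$ and we can take a convex combination. Suppose there is none. As $\nu$ runs over all probability measures on the sphere, the triples $\int(z,zz^\top,u(z))\,d\nu$ form a compact convex set. It misses the closed convex cone $\{0\}\times\cB_K\times[0,\infty)$. Separation yields $p\in\R^d$, a symmetric $H$ with $\cM^-(H)\ge0$, and $t\ge0$, such that $p\cdot z+Hz\cdot z+tu(z)<0$ on the sphere.

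For small $\eta>0$ the function $p\cdot z+(H+\eta I)z\cdot z+tu(z)$ is still negative on the sphere, and it vanishes at $0$. So it has an interior maximum. If $t=0$, this contradicts $\tr(H+\eta I)>0$. If $t>0$, the subsolution property gives $\cM^+(-H-\eta I)\ge0$, which contradicts $\cM^-(H+\eta I)>0$.
\end{proof}

\begin{lemma}\label{lem:extremal}
There is $u\in\cS_K(B_1)$ with $|u|\le1$ and $E(u;0,2^{-i})\ge2^{-i\beta}$ for all $i\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:beta}, $D(r)\ge r^\beta$. For each $N$ choose $v\in\cS_K(B_1)$ with $|v|\le1$ and $E(v;0,2^{-N})\ge2^{-N\beta-1}$. Put $s_N=\beta+N^{-1/2}$ and $b_j=2^{js_N}E(v;0,2^{-j})$ for $0\le j\le N$. Then $b_0\le1$, $b_N\ge2^{\sqrt N-1}$ and $b_{j+1}\le2^{s_N}b_j$. An index $j$ minimizing $b_j$ therefore satisfies $s_N(N-j)\ge\sqrt N-1$. With $\ell$ a best approximant of $v$ on $B_{2^{-j}}$, set
\[
u_N(y)=(v-\ell)(2^{-j}y)/E(v;0,2^{-j}).
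\]
Then $|u_N|\le1$ on $B_1$, and $E(u_N;0,2^{-i})\ge2^{-is_N}$ for $i\le N-j$. Pass to a limit using (P2).
\end{proof}

\begin{theorem}[Failure at and above the critical exponent]\label{thm:sharp}
Let $\Omega=B_{1/4}$. In both parts below, $(\cL_n)$ is a $K$-admissible sequence of KKNO with $C^\infty$ kernels, zero drift and $\sigma_n\asymp1/n$.
\begin{itemize}
\item[(i)] There is $f\in C_b(\R^d)$, lying in no $\Lambda^s_\loc(\Omega)$ with $s>\beta$, such that for any numbers $\varepsilon_n>0$ some $(\cL_n)$ satisfies $\sup_\Omega|\cL_nf-f|\le\varepsilon_n$.
\item[(ii)] There are $f\in C_b(\R^d)\setminus\Lambda^\beta_\loc(\Omega)$ and $(\cL_n)$ with $\sup_\Omega|\cL_nf-f|=O(n^{-\beta})$.
\end{itemize}
\end{theorem}

\begin{proof}
We first turn measures into smooth kernels. Let $f\in C_b(\R^d)$ and $M\ge0$. Suppose that for all $x\in\overline\Omega$ and $0<h\le\frac18$ there is $\nu\in\cP$ with
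\begin{equation}\label{eq:nu}
\Big|\int f(x+hz)\,d\nu(z)-f(x)\Big|\le Mh^\beta.
\end{equation}
Take $h=h_n=1/(8n)$. By continuity, the measure chosen at $x$ works in a neighborhood of $x$ with an extra error at most $\varepsilon_n/2$. Combine finitely many such measures by a smooth partition of unity in $x$, using the uniform measure away from $\overline\Omega$. Then convolve in $z$ with a smooth radial probability density of small support, at the cost of another $\varepsilon_n/2$. The mean stays zero, and the second moment matrix gains a multiple of $I$, so it stays in $\cB_K$. The resulting kernels are smooth and supported in $|z|\le2$, and $h_n\le\sigma_n\le2h_n$. They define a $K$-admissible sequence with $\sup_\Omega|\cL_nf-f|\le Mh_n^\beta+\varepsilon_n$.

(i) Let $u$ be the function of Lemma \ref{lem:extremal}, multiplied by a cutoff in $C_c^\infty(B_1)$ equal to $1$ on $B_{3/4}$. By Lemma \ref{lem:mean}, $f=u$ satisfies \eqref{eq:nu} with $M=0$.

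(ii) If $u\notin\Lambda^\beta_\loc(\Omega)$, use (i). Otherwise $E(u;x,\rho)\le C\rho^\beta$ for $|x|\le\frac18$ and all $\rho>0$. Take $\chi\in C_c^\infty(B_1)$ equal to $1$ on $B_{1/2}$, and put $\chi_j(x)=\chi(2^jx)$. Let $\ell_j$ be a best approximant of $u$ on $B_{2^{-j}}$, and set
\[
f=\sum_{j\ge4}\chi_j\,(u-\ell_j).
\]
The $j$th term is $O(2^{-j\beta})$, so $f\in C_b(\R^d)$. On $B_{2^{-N}}$ the terms with $j<N$ equal $u-\ell_j$. Hence $E(f;0,2^{-N})\ge(N-C)2^{-N\beta}$, and $f\notin\Lambda^\beta_\loc(\Omega)$.

We verify \eqref{eq:nu} with the measure that Lemma \ref{lem:mean} gives for $u$. It reproduces every $u-\ell_j$. The terms with $2^{-j}<8h$ contribute $O(h^\beta)$ in total. A term with $2^{-j}\ge8h$ contributes nothing if $\chi_j$ is constant on $\overline B_h(x)$. Otherwise $2^{-j-2}\le|x|\le2^{-j+1}$, which leaves at most four indices.

For these indices, $|u-\ell_j|\le C2^{-j\beta}$ on $B_{2^{-j}}(x)$ by Lemma \ref{lem:aff}. By \eqref{eq:tel}, the oscillation of $u-\ell_j$ on $\overline B_h(x)$ is at most $Ch\sum\rho^{\beta-1}$, summed over dyadic $\rho\in[h,2^{-j}]$. The identity \eqref{eq:prod} now bounds the contribution by
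\[
C2^{-j\beta}(2^jh)^2+C2^jh^2\sum\rho^{\beta-1}\le Ch^\beta+Ch^2\sum\rho^{\beta-2}\le Ch^\beta.\qedhere
\]
\end{proof}

Theorems \ref{thm:direct}, \ref{thm:inverse} and \ref{thm:sharp} prove Theorem \ref{thm:A}.

\section{The Critical Exponent in the Plane}

Let $d=2$ and $K>1$. If $\cM^-(H)\le0\le\cM^+(H)$, the eigenvalues of $H$ satisfy $(K\lambda_1+\lambda_2)(\lambda_1+K\lambda_2)\le0$. With $|H|$ the Frobenius norm, this reads
\begin{equation}\label{eq:cone}
K(\tr H)^2+(K-1)^2\det H=K|H|^2+(K^2+1)\det H\le0.
\end{equation}
We set this pointwise inequality against an integral inequality of the opposite sign.

\subsection{A sharp weighted inequality}

For $0<\alpha<1$ write $\beta=1+\alpha$, and let $\Gamma(\alpha)$ be the left side of \eqref{eq:minus}. Then $\Gamma=\Gamma_2$, where
\[
\Gamma_m(\alpha)=\frac{\alpha\big((2\alpha+1)m^2-\beta^2\big)}{(m^2-\beta^2)^2}=\frac{\alpha(2\alpha+1)}{m^2-\beta^2}+\frac{2\alpha^2\beta^2}{(m^2-\beta^2)^2}.
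\]
The second form shows that $\Gamma_m\le\Gamma$ for $|m|\ge2$, and that $\Gamma$ increases from $0$ to $\infty$ on $(0,1)$. So $\alpha_-(K)$ is well defined.

\begin{lemma}\label{lem:weighted}
Let $0<\alpha<1$. If $w$ has compact support and lies in $W^{2,p}(\R^2)$ for all $p<\infty$, then
\begin{equation}\label{eq:weighted}
-\int\det D^2w\,|x|^{-2\alpha}dx\le\Gamma(\alpha)\int(\Delta w)^2|x|^{-2\alpha}dx.
\end{equation}
The constant is best possible.
\end{lemma}

\begin{proof}
First let $w\in C_c^\infty(\R^2\setminus\{0\})$. Use polar coordinates with $r=e^t$, and write $w=e^{\beta t}g(t,\theta)$. From
\[
\det D^2w=\partial_{12}(w_1w_2)-\tfrac12\partial_{11}(w_2^2)-\tfrac12\partial_{22}(w_1^2)
\]
and two integrations by parts against $\varrho=r^{-2\alpha}$, we get
\[
-\int\varrho\det D^2w\,dx=\frac12\int\Big(\varrho''\frac{w_\theta^2}{r^2}+\frac{\varrho'}{r}w_r^2\Big)dx
=\alpha\iint\big((2\alpha+1)g_\theta^2-(g_t+\beta g)^2\big)\,dt\,d\theta.
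\]
Also $\int\varrho(\Delta w)^2dx=\iint((\partial_t+\beta)^2g+g_{\theta\theta})^2\,dt\,d\theta$. On the Fourier mode $e^{i\tau t+im\theta}$ these two quadratic forms have the symbols
\[
\alpha\big((2\alpha+1)m^2-\beta^2-\tau^2\big)\qquad\text{and}\qquad\big((m-\beta)^2+\tau^2\big)\big((m+\beta)^2+\tau^2\big).
\]
For $|m|\le1$ the first is negative, because $2\alpha+1<\beta^2$. For $|m|\ge2$ their ratio is at most its value at $\tau=0$, which is $\Gamma_m\le\Gamma$. Plancherel's theorem gives \eqref{eq:weighted}. Taking $g=\varphi(t/T)\cos2\theta$ with $\varphi\in C_c^\infty(\R)$ and $T\to\infty$ shows that $\Gamma$ cannot be lowered.

Both sides of \eqref{eq:weighted} are continuous quadratic forms in $g\in H^2(\R\times\mathbb S^1)$, so the inequality extends to all such $g$. For $w$ as in the statement, let $\ell$ be its first-order Taylor polynomial at $0$, and take $g=e^{-\beta t}(w-\ell)$. Then $g\in H^2$. Near $t=-\infty$ this holds because $w\in C^{1,\gamma}$ for all $\gamma<1$ and $\int\varrho|D^2w|^2<\infty$. Near $t=+\infty$ it holds because $\beta>1$. Finally, $w-\ell$ and $w$ have the same Hessian.
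\end{proof}

\subsection{The lower bound}

To apply the lemma we approximate viscosity solutions by means of a double obstacle problem.

\begin{lemma}\label{lem:approx}
Let $u\in\cS_K(B_1)$ and $\eta>0$. There is a function $v$, lying in $W^{2,p}_\loc(B_{3/4})$ for all $p<\infty$, with $|v-u|\le2\eta$ and $\cM^-(D^2v)\le0\le\cM^+(D^2v)$ a.e.
\end{lemma}

\begin{proof}
Shift the convolutions of (P3) by constants. We obtain a subsolution $\varphi$, a supersolution $\psi$ and a constant $L>0$ such that, on $\overline B_{3/4}$,
\[
u-2\eta\le\varphi\le u-\eta,\qquad u+\eta\le\psi\le u+2\eta,\qquad\Delta\varphi\ge-L,\qquad\Delta\psi\le L,
\]
the last two in the sense of distributions. Let $F_j(t)=\min(1,(1+jt)^+)$ for $j>1/\eta$. By Schauder's fixed point theorem, the problem
\[
\Delta v_j=L\big(F_j(v_j-\psi)-F_j(\varphi-v_j)\big)\ \text{ in }B_{3/4},\qquad v_j=u\ \text{ on }\partial B_{3/4},
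\]
has a continuous solution, and $|\Delta v_j|\le L$. On the set $\{v_j<\varphi\}$ we have $\Delta v_j=-L$, so $\varphi-v_j$ is subharmonic there. Hence this set is empty. Likewise $v_j\le\psi$.

A subsequence converges locally uniformly, and weakly in every $W^{2,p}_\loc$, to a function $v$ with $\varphi\le v\le\psi$. It satisfies $\Delta v\le0$ on $\{v<\psi\}$ and $\Delta v\ge0$ on $\{v>\varphi\}$. Thus $\cM^+(D^2v)\ge\Delta v\ge0$ a.e.\ on $\{v>\varphi\}$. At almost every point of $\{v=\varphi\}$, the function $v$ has a second-order Taylor expansion and touches the subsolution $\varphi$ from above. So $\cM^+(D^2v)\ge0$ there too. The inequality for $\cM^-$ is symmetric.
\end{proof}

\begin{proof}[Proof that $\beta_2(K)\ge1+\alpha_-(K)$]
Fix $\alpha<\alpha_-(K)$, so that $\Gamma(\alpha)<K/(K-1)^2$. By \eqref{eq:cone} there is $\varepsilon>0$ such that
\[
q(H):=\Gamma(\alpha)(\tr H)^2+\det H\le-\varepsilon|H|^2\qquad\text{whenever }\cM^-(H)\le0\le\cM^+(H).
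\]
Let $u\in\cS_K(B_1)$ with $|u|\le1$, and take $v$ from Lemma \ref{lem:approx} with $\eta<1$. Then $|v|\le3$. Choose $0\le\zeta\in C_c^\infty(B_{3/4})$ equal to $1$ on $B_{1/2}$. We have $D^2(\zeta^2v)=\zeta^2D^2v+Z$, where $|Z|\le C(\zeta|\nabla v|+|v|)$ and $Z=0$ on $B_{1/2}$. Young's inequality gives
\[
q(D^2(\zeta^2v))\le-\tfrac\varepsilon2\zeta^4|D^2v|^2+C|Z|^2.
\]
By Lemma \ref{lem:weighted}, the integral of the left side against $|x|^{-2\alpha}$ is nonnegative. Hence
\[
J:=\int\zeta^4|D^2v|^2|x|^{-2\alpha}dx\le C+C\int\zeta^2|\nabla v|^2dx.
\]
The last integral equals $-\int\zeta^2v\Delta v+\frac12\int v^2\Delta(\zeta^2)$, which is at most $C(J^{1/2}+1)$. Since $J$ is finite, $J\le C(K,\alpha)$. The embedding $W^{2,2}\subset C^0$ and Poincar\'e's inequality now give, for $r\le\frac12$,
\[
E(v;0,r)\le Cr\|D^2v\|_{L^2(B_r)}\le Cr^{1+\alpha}.
\]
Letting $\eta\to0$ yields $D(r)\le Cr^{1+\alpha}$.
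\end{proof}

\subsection{The upper bound and the asymptotics}

For completeness we construct the homogeneous solution; compare \cite{BK,Le}.

\begin{proof}[Proof that $\beta_2(K)\le1+\alpha_+(K)$]
Let $0<\alpha<1$ and $\beta=1+\alpha$. For $y\in\R$ define $\lambda\ge\beta$ and $W>0$ by
\[
y^2=(K\lambda+\beta)(\lambda-\beta),\qquad W(y)=\lambda(K\lambda-K+1).
\]
Solve $y'(\theta)=-W(y(\theta))$ with $y(0)=0$, and put $g(\theta)=\exp\int_0^\theta y$. The function $g$ is even on the maximal interval $(-\theta_0,\theta_0)$, where $\theta_0=\int_0^\infty dy/W$. In the polar frame, the Hessian of $U=r^\beta g(\theta)$ is $r^{\beta-2}g$ times
\[
\begin{pmatrix}\alpha\beta&\alpha y\\ \alpha y&\beta+y^2-W\end{pmatrix}.
\]
This matrix has trace $-(K-1)\alpha\lambda$ and determinant $-K\alpha^2\lambda^2$. Its eigenvalues are therefore $\alpha\lambda$ and $-K\alpha\lambda$.

As $|y|\to\infty$ we have $W=y^2+O(|y|)$. So $(\log|gy|)'=y-W/y$ is bounded near $\pm\theta_0$. It follows that $g'=gy$ has finite nonzero limits at $\pm\theta_0$, that $g$ vanishes there, and that $g''=g(y^2-W)$ is bounded. The substitution
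\[
\lambda=\frac{\beta(K+z^2)}{K(1-z^2)},\qquad y=\frac{\beta(K+1)z}{\sqrt K(1-z^2)}
\]
gives
\[
\theta_0=\sqrt K\int_0^1\Big(\frac1{K+z^2}+\frac{1-\alpha}{1+K\alpha+(K+\alpha)z^2}\Big)dz,
\]
which is the left side of \eqref{eq:plus}. As $\alpha$ runs from $0$ to $1$, it decreases strictly from $\pi/2$ to $\arctan K^{-1/2}<\pi/4$. So $\alpha_+(K)$ is well defined.

For $\alpha=\alpha_+(K)$, odd reflection across $\pm\pi/4$ extends $g$ to a $\pi$-periodic $C^{1,1}$ function. Then $U\in W^{2,2}_\loc(\R^2)$, and $U\in\cS_K(\R^2)$ by (P4). Since $E(U;0,r)$ is a positive multiple of $r^{1+\alpha}$, the bound follows.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:B}]
We have $\Gamma(\alpha)=\frac13\alpha+\frac{10}9\alpha^2+O(\alpha^3)$ and $K/(K-1)^2=K^{-1}+2K^{-2}+O(K^{-3})$. Hence $\alpha_-=3/K-24/K^2+O(K^{-3})$.

Put $T=1+K\alpha_+$. Equation \eqref{eq:plus} gives $\pi/4\le K^{-1/2}+\pi/(2\sqrt T)$, so $T$ stays bounded as $K\to\infty$. Expand both arctangents in \eqref{eq:plus}. The terms of order $K^{-1/2}$ cancel, leaving
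\[
\frac\pi4=\frac{\pi(1-\alpha_+)}{2\sqrt T}+O(K^{-3/2}).
\]
Thus $K\alpha_+=3-8\alpha_++O(K^{-3/2})$, that is, $\alpha_+=3/K-24/K^2+O(K^{-5/2})$.
\end{proof}

By (P4) and \eqref{eq:D}, the theorem applies to strong solutions.

\begin{corollary}
Let $B(x)$ be a measurable symmetric $2\times2$ matrix function with $I\le B(x)\le KI$. Every $W^{2,2}_\loc$ solution of $\tr(B(x)D^2u)=0$ belongs to $C^{1,\alpha}_\loc$ for all $\alpha<\alpha_-(K)$. The supremum of the exponents $\alpha$ valid for all such equations is $3/K-24/K^2+O(K^{-5/2})$.
\end{corollary}

\section{Neural Network Interpretation and Comparisons}

\subsection{What a small residual certifies}

Regard $\cL_n$ as a smoothing layer and $\cL_nf-f$ as its residual on a feature map $f$. If the covariance of the layer tends to a continuous nondegenerate field, the decay of the residual identifies the smoothness of $f$ at every order below two (Corollary \ref{cor:cont}). This holds however irregular the kernels are otherwise.

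If the kernels may adapt to $f$ at each point and resolution, subject only to Definition \ref{def:adm}, the residual certifies smoothness only below $\beta_d(K)$. By Theorem \ref{thm:sharp}(i), even an arbitrarily fast decay certifies no order above $\beta_d(K)$.

Safonov \cite{Sa} proved that for every $\gamma\in(0,1)$ the interior $C^{0,\gamma}$ estimate fails in $\R^3$ when $K$ is large enough. Adding dummy variables, we get $\beta_d(K)\to0$ as $K\to\infty$ for every $d\ge3$. The valid orders $s\in(0,2)$ are therefore as follows.

\begin{center}
\begin{tabular}{l|c|c|c}
 & $d=1$ & $d=2$ & $d\ge3$\\ \hline
Continuous limiting covariance & all & all & all\\
Anisotropy at most $K$ & all & $s<\beta_2(K)=1+3/K+O(K^{-2})$ & $s<\beta_d(K)$\\
Valid for every $K$ & all & $s\le1$ & none
\end{tabular}
\end{center}

\subsection{Comparison of planar exponents}

The proofs in \cite{BK,HoZ} compare Fourier coefficients on one circle at a time. Lemma \ref{lem:weighted} also uses the Fourier transform in $\log r$, and so treats all radii together. Rounded values of the gradient exponents are listed below. The last column is an upper bound for the best exponent, and the others are lower bounds.

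\begin{center}
\begin{tabular}{r|c|c|c|c}
$K$ & $1/K$ & $\alpha_{BK}$ & $\alpha_-(K)$ & $\alpha_+(K)$\\ \hline
$2$ & $0.500$ & $0.574$ & $0.615$ & $0.641$\\
$10$ & $0.100$ & $0.132$ & $0.197$ & $0.207$\\
$100$ & $0.0100$ & $0.0137$ & $0.0279$ & $0.0281$
\end{tabular}
\end{center}

Our argument does not decide whether $\beta_2(K)=1+\alpha_+(K)$ for every $K>1$.

\begin{thebibliography}{99}
\bibitem{ABP} \'A. Arroyo, P. Blanc, M. Parviainen, Local regularity estimates for general discrete dynamic programming equations, {\it J. Math. Pures Appl.} 167 (2022), 225--256.

\bibitem{BK} A. Baernstein II, L. V. Kovalev, On H\"older regularity for elliptic equations of non-divergence type in the plane, {\it Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 4 (2005), 295--317.

\bibitem{BS} G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, {\it Asymptotic Anal.} 4 (1991), 271--283.

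\bibitem{BL} H. Berens, G. G. Lorentz, Inverse theorems for Bernstein polynomials, {\it Indiana Univ. Math. J.} 21 (1972), 693--708.

\bibitem{CC} L. A. Caffarelli, X. Cabr\'e, {\it Fully Nonlinear Elliptic Equations}, Amer. Math. Soc., Providence, 1995.

\bibitem{CHH} C. K. Chui, T. X. He, L. C. Hsu, On a general class of multivariate linear smoothing operators, {\it J. Approx. Theory} 55 (1988), 35--48.

\bibitem{Co} H. O. Cordes, \"Uber die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen, {\it Math. Ann.} 131 (1956), 278--312.

\bibitem{CV} D. Costarelli, G. Vinti, Inverse results of approximation and the saturation order for the sampling Kantorovich series, {\it J. Approx. Theory} 242 (2019), 64--82.

\bibitem{DV} R. A. DeVore, {\it The Approximation of Continuous Functions by Positive Linear Operators}, Lecture Notes in Math. 293, Springer, 1972.

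\bibitem{Di} Z. Ditzian, Inverse theorems for multidimensional Bernstein operators, {\it Pacific J. Math.} 121 (1986), 293--319.

\bibitem{He} T.-X. He, Kantorovich--kernel neural operators: approximation theory, asymptotics, and neural network interpretation, arXiv:2603.26418 (2026).

\bibitem{HoZ} Z. Hou, J.-F. Zhu, Improved H\"older regularity for elliptic equations of non-divergence type in the plane, arXiv:2604.11536 (2026).

\bibitem{HuZ} J. Huang, J.-F. Zhu, Sharp H\"older regularity for autonomous Beltrami equations, arXiv:2610.25702 (2026).

\bibitem{Ko} Yu. Kolomoitsev, Approximation by Kantorovich-type operators in general Banach spaces, arXiv:2607.28246 (2026).

\bibitem{Le} F. Leoni, Homogeneous solutions of extremal Pucci's equations in planar cones, {\it J. Differential Equations} 263 (2017), 863--879.

\bibitem{Li} P.-L. Lions, A remark on Bony maximum principle, {\it Proc. Amer. Math. Soc.} 88 (1983), 503--508.

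\bibitem{Mo} C. B. Morrey, On the solutions of quasi-linear elliptic partial differential equations, {\it Trans. Amer. Math. Soc.} 43 (1938), 126--166.

\bibitem{Sa} M. V. Safonov, Unimprovability of estimates of H\"older constants for solutions of linear elliptic equations with measurable coefficients, {\it Math. USSR-Sb.} 60 (1988), 269--281.

\bibitem{Si} L. Simon, Schauder estimates by scaling, {\it Calc. Var. Partial Differential Equations} 5 (1997), 391--407.
\end{thebibliography}
\end{document}
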